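\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Qmc}{\mathcal{Q}}

\title{PAC Learning of Description Logic Concepts without Duals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Ten Cate, Funk, Jung, and Lutz showed that fitting \EL-concepts of
  minimum size generalize from polynomially many examples, whereas
  fittings that are most specific, most general, or of minimum
  quantifier depth do not. We derive all three negative results from
  one family of examples of depth one. An observation about set
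  inclusion takes the place of simulation duals and direct products.
  The proof gives an explicit exponential lower bound, and it carries
  over to a signature with one concept name and one role name.
\end{abstract}

\section{Introduction}

Many description logic (DL) concepts may fit a given collection of
labeled examples, and a learning algorithm has to choose among them.
Ten Cate, Funk, Jung, and Lutz~\cite{source} showed that this choice
decides whether the algorithm generalizes in the sense of
\emph{probably approximately correct (PAC) learning}~\cite{valiant}.
Polynomially many examples suffice for \emph{bounded fitting}, which
chooses a smallest concept. They do not suffice for algorithms that
choose a most specific \EL-concept, a most general one, or one of
minimum quantifier depth. These are Theorems~1 and~2 of~\cite{source},
and we prove both under the same numbers.

The difficulty lies in Theorem~\ref{thm:main}, and our contribution is
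a simpler proof of it. The original proof uses a separate construction
for each type of algorithm. Two of them rest on a further theorem,
proved by two inductions, that \EL-concepts have \emph{simulation
duals} of polynomial size. The case of minimum depth also uses direct
products and a limit computation, and the case of most specific
fittings invokes an existence result from the literature.

None of this is needed. We use examples that consist of a root and its
successors, where each successor lacks one concept name. A concept that
holds in such an example is a conjunction of statements of the form
`some successor has all of these names', and evaluating such a
statement means testing whether one set contains another. Each of the
three cases then takes a paragraph. We first let the signature grow,
as the definition of PAC learning in~\cite{source} permits, and then
show that the same argument works with two symbols.

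For Theorem~\ref{thm:bf} we claim no new argument. It is derived
in~\cite{source} from a theorem on VC-dimension~\cite{blumer89}. We
give the classical union bound of~\cite{blumer87} instead.

\paragraph{Related Work}
We keep the overall strategy of~\cite{source}, which is to spread the
probability over exponentially many examples that concepts can reject
independently. Indexing examples by sets of equal size, omitting one
label per branch, and pairing examples that shallow concepts cannot
tell apart are also ideas from that paper. The same authors treat most
specific and most general conjunctive queries in~\cite{cq}, by
constructing relativized homomorphism dualities. As we do for most
general fittings, they put half of the probability on one positive
example. Funk, Jung, and Voellmer~\cite{alc} extend
Theorem~\ref{thm:main} to other fragments of $\mathcal{ALC}$ and refer
to~\cite{source} for \EL. Their proof for minimum depth, like ours,
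forms pairs by attaching a path, but it needs disjunction. Examples
made of objects with attributes go back at least to
Haussler~\cite{haussler}, and concepts of depth one with numeric
features are used for a different lower bound in~\cite{expressive}.

\section{Preliminaries}

\paragraph{Concepts, Ontologies, Queries.}
\emph{\EL-concepts}, also called \emph{\EL-queries (ELQs)}, are built
from $\top$ and concept names $A$ by conjunction $C\sqcap D$ and
existential restriction $\exists r.C$, with $r$ a role name. The empty
conjunction is $\top$, and $\exists r^j.C$ abbreviates $j$ nested
restrictions. The \emph{(quantifier) depth} of a concept is the
nesting depth of $\exists$ in it. A \emph{signature} is a set of
concept and role names. The \emph{size} $\|\cdot\|$ of a syntactic
object is its length as a word over its concept and role names and a
fixed finite alphabet.

A \emph{database} $\Dmc$ is a finite set of assertions $A(a)$ and
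$r(a,b)$. An \emph{example} is a pair $e=(\Dmc,a)$ with $a$ an
individual of $\Dmc$. Without an ontology, ELQs are evaluated directly
in the database: $(\Dmc,a)\models A$ if $A(a)\in\Dmc$, and
$(\Dmc,a)\models\exists r.C$ if $(\Dmc,b)\models C$ for some
$r(a,b)\in\Dmc$, with $\top$ and $\sqcap$ read as usual. We say that
$q$ \emph{accepts} $e$ if $e\models q$ and \emph{rejects} it
otherwise. We write $q\sqsubseteq p$ if $p$ accepts every example that
$q$ accepts, and $q\equiv p$ if the converse holds too. Over a finite
signature, there are only finitely many ELQs of depth at most $d$ up
to equivalence. This follows by induction on $d$, since the order and
repetition of conjuncts do not matter.

Ontologies play a role only for Theorem~\ref{thm:bf}. An \emph{OMQ
language} $(\Lmc,\Qmc)$ consists of an ontology language and a query
language. All we use is that, once an $\Lmc$-ontology $\Omc$ is fixed,
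every query from $\Qmc$ accepts or rejects every example.

\paragraph{Fitting.}
Let $E$ be a collection of examples, each labeled positive or
negative. A query \emph{fits} $E$ if it accepts the positive examples
and rejects the negative ones. A fitting $q$ is \emph{most specific}
if $q\sqsubseteq p$ for all fittings $p$, and \emph{most general} if
$p\sqsubseteq q$ for all fittings $p$. A \emph{fitting algorithm}
returns a fitting of its input whenever there is one.

\paragraph{PAC Learning.}
Given a distribution $P$ over examples and a target query $q_T$, the
\emph{error} of a query is the probability that it disagrees with
$q_T$ on an example drawn from $P$. A \emph{sample of size $k$}
consists of $k$ independent draws from $P$, labeled by $q_T$. We use
the notion of PAC learning from~\cite{source}.

\begin{definition}\label{def:pac}
  A possibly randomized algorithm is a \emph{PAC learning algorithm
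  with sample size $m$} if the following holds for all
  $\epsilon,\delta\in(0,1)$, ontologies $\Omc$, finite signatures
  $\Sigma$, targets over $\Sigma$ of size at most $s_Q$, and
  distributions on examples over $\Sigma$ of size at most $s_E$. Given
  $\Omc$ and a sample of size at least
  $m(1/\delta,1/\epsilon,\|\Omc\|,|\Sigma|,s_Q,s_E)$, the algorithm
  returns, with probability at least $1-\delta$, a query of error at
  most $\epsilon$. It is \emph{sample-efficient} if $m$ can be chosen
  to be a polynomial.
\end{definition}

\section{Bounded Fitting and Generalization}

A \emph{bounded fitting algorithm} looks for a fitting of size at most
$s$, for $s=1,2,\dots$, and returns the first one found. As in the
proof in~\cite{source}, we take the returned query to use only symbols
from $\Sigma$. In particular, $\Sigma$ includes the symbols of the
ontology that the algorithm may output. The appendix shows that this
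convention cannot be dropped.

\begin{theorem}\label{thm:bf}
  For every OMQ language, every bounded fitting algorithm is a
  sample-efficient PAC learning algorithm. For some constant $c$, it
  suffices that the sample has size
  \[
    k\geq\tfrac1\epsilon\big(\|q_T\|\cdot\ln(|\Sigma|+c)
      +\ln\tfrac1\delta\big).
  \]
\end{theorem}

\begin{proof}
  The target fits the sample, so the output has size at most
  $s=\|q_T\|$. For a suitable $c$, there are at most $(|\Sigma|+c)^s$
  queries over $\Sigma$ of size at most $s$. A fixed query of error
  greater than $\epsilon$ fits the sample with probability at most
  $(1-\epsilon)^k$. Hence the output has error greater than $\epsilon$
  with probability at most
  $(|\Sigma|+c)^s\exp(-\epsilon k)\leq\delta$.
\end{proof}

This implies the bound
$O(\frac1\epsilon\cdot\log\frac1\epsilon\cdot\log\frac1\delta\cdot
\log|\Sigma|\cdot\|q_T\|)$ stated in~\cite{source}. We now come to the
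main theorem, which holds already for the empty ontology.

\begin{theorem}\label{thm:main}
  No fitting algorithm $\Amf$ for ELQs with one of the following
  properties is a sample-efficient PAC learning algorithm:
  \begin{enumerate}
  \item $\Amf$ returns a most specific fitting whenever there is one;
  \item $\Amf$ returns a most general fitting whenever there is one;
  \item $\Amf$ returns a fitting of minimum depth whenever there is a
    fitting.
  \end{enumerate}
\end{theorem}

Let $I=\{1,\dots,2n\}$ and $\Sigma=\{r,A_1,\dots,A_{2n}\}$. For
non-empty $S\subseteq I\cup\{0\}$ and for $U\subseteq I$, define the
example $e_S=(\Dmc_S,a)$ and the query $p_U$ by
\begin{align*}
  \Dmc_S&=\{r(a,b_i)\mid i\in S\}\cup
          \{A_j(b_i)\mid i\in S,\ j\in I\setminus\{i\}\},\\
  p_U&=\exists r.\bigsqcap_{j\in U}A_j.
\end{align*}
We write $e_0$ for $e_{\{0\}}$. In this example, the root has a single
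successor, which carries all concept names from $\Sigma$.

\begin{example}
  For $n=2$ and $S=\{1,2\}$, the root of $e_S$ has one successor
  labeled $A_2,A_3,A_4$ and one labeled $A_1,A_3,A_4$. Of the six
  queries $p_U$ with $|U|=2$, only $p_S=\exists r.(A_1\sqcap A_2)$
  rejects $e_S$.
\end{example}

\begin{lemma}\label{lem:key}
  For all $S$ and $U$ as above and all ELQs $q$:
  \begin{itemize}
  \item[(a)] $e_S\models p_U$ iff $S\not\subseteq U$;
  \item[(b)] if $S\subseteq I$, $e_0\models q$, and
    $e_S\not\models q$, then $q\sqsubseteq p_S$.
  \end{itemize}
\end{lemma}

\begin{proof}
  For (a), note that $b_i$ satisfies $\bigsqcap_{j\in U}A_j$ iff
  $i\notin U$. For (b), note that $e_0$ is a single $r$-edge with an
  unlabeled root. Since $q$ accepts it, $q$ is equivalent to a
  conjunction of queries $p_U$. One of these rejects $e_S$. Then
  $S\subseteq U$ by (a), and so $q\sqsubseteq p_U\sqsubseteq p_S$.
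\end{proof}

Besides the lemma and the polynomial size of the construction, we use
only that each $\Dmc_S$ is a tree with all leaves at depth $d$ and
that each $p_U$ has depth at most $d$. Here $d=1$; we keep the letter
$d$ for Section~\ref{sec:fixed}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $n\geq3$, let $\Fmc$ be the set of $n$-element subsets of $I$,
  and let $N=|\Fmc|=\binom{2n}{n}\geq2^n$. For $X\subseteq\Fmc$, put
  $h_X=\bigsqcap_{U\in X}p_U$. No member of $\Fmc$ contains another,
  so (a) gives, for all $S\in\Fmc$,
  \begin{equation}\label{eq:star}
    e_S\models h_X\quad\text{iff}\quad S\notin X.\tag{$*$}
  \end{equation}

  Let $k=\lfloor2^{n/2}\rfloor$, so that $k^2\leq N$ and $k<N/2$. For
  each of the three points, we give a target and a distribution such
  that, on a sample of size $k$, the output $q_H$ of $\Amf$ has error
  greater than $1/4$ with probability at least $1/2$. The signature,
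  the target, and the examples have size polynomial in $n$, while $k$
  is exponential in $n$. Thus no polynomial $m$ satisfies
  Definition~\ref{def:pac} for $\epsilon=\delta=1/4$. In each case,
  $X$ denotes the set of all $S\in\Fmc$ such that $e_S$ is drawn. Note
  that $|X|\leq k$.

  \smallskip\noindent\emph{Point 1.}
  Let $q_T=\top$ and let $P$ be uniform on the $e_S$ with $S\in\Fmc$.
  Every fitting accepts some $e_S$, and hence is a query over $\Sigma$
  of depth at most $d$. Up to equivalence, there are thus finitely
  many fittings, and their conjunction is a most specific one. So
  $q_H$ is most specific. For $S\in\Fmc\setminus X$, the query $p_S$
  fits the sample and rejects $e_S$, by (a). Therefore
  $q_H\sqsubseteq p_S$, and $q_H$ also rejects $e_S$. Its error is at
  least $1-k/N>1/2$.

  \smallskip\noindent\emph{Point 2.}
  Let $q_T=p_I$. Let $P$ give probability $1/2$ to $e_0$ and $1/(2N)$
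  to each $e_S$ with $S\in\Fmc$. By (a), the former is positive and
  the latter are negative. With probability at least $1/2$, the sample
  contains $e_0$; assume that it does. The query $h_X$ fits by (a),
  and every fitting $q$ satisfies $q\sqsubseteq h_X$ by (b). So $h_X$
  is a most general fitting and $q_H\equiv h_X$. By~\eqref{eq:star},
  $q_H$ accepts all $e_S$ with $S\in\Fmc\setminus X$. Its error is at
  least $(N-k)/(2N)>1/4$.

  \smallskip\noindent\emph{Point 3.}
  Obtain $e_S^+$ from $e_S$ by giving one leaf a fresh $r$-successor.
  The target $q_T=\exists r^{d+1}.\top$ accepts $e_S^+$ and rejects
  $e_S$. Queries of depth at most $d$ do not reach the new edge and
  treat both examples alike. Let $P$ pick $S\in\Fmc$ uniformly and
  then choose $e_S$ or $e_S^+$ by a fair coin. With probability at
  least $1-\binom k2/N\geq1/2$, no $S$ is picked twice; assume that
  this is the case. Then every drawn $e_S^+$ has $S\notin X$. As $h_X$
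  has depth at most $d$, it fits by~\eqref{eq:star}. Hence $q_H$ has
  depth at most $d$ too, and so it errs on exactly one of $e_S$ and
  $e_S^+$, for every $S\in\Fmc$. Its error is $1/2$.
\end{proof}

The positive example in Point~2 cannot be left out. On a sample with
only negative examples, any two fresh concept names fit while no
common generalization of them does, so there is no most general
fitting. The proof in~\cite{source} uses only negative examples and
thus reads `most general' as relative to the queries over $\Sigma$.
The proof above is valid under both readings.

\section{Fixed Signatures}\label{sec:fixed}

The constructions in~\cite{source} use at most three symbols, although
Theorem~\ref{thm:main} does not ask for this. We can do with two, by
representing $A_j$ as $\exists r^j.A$.

\begin{theorem}\label{thm:fixed}
  Theorem~\ref{thm:main} remains true when targets and examples are
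  restricted to the signature $\Sigma=\{A,r\}$.
\end{theorem}

\begin{proof}
  Let $\Dmc_S$ now contain, for each $i\in S$, an $r$-path
  $a,b_{i,0},\dots,b_{i,2n}$ and the assertions $A(b_{i,j})$ with
  $j\in I\setminus\{i\}$. Put
  $p_U=\exists r.\bigsqcap_{j\in U}\exists r^j.A$ and $d=2n+1$. All
  sizes remain polynomial in $n$, so the proof of
  Theorem~\ref{thm:main} applies unchanged once we have checked
  Lemma~\ref{lem:key}.

  Part (a) holds because, for $j\in I$, the individual $b_{i,0}$
  satisfies $\exists r^j.A$ iff $j\neq i$. In (b), $q$ accepts $e_0$
  and is thus equivalent to a conjunction of concepts $\exists r.C$
  with $C$ true at $b_{0,0}$. Take a conjunct $\exists r.C$ that
  rejects $e_S$, and let $i\in S$. Then $C$ is false at $b_{i,0}$. The
  path from $b_{i,0}$ differs from the path from $b_{0,0}$ only in
  that $A$ is missing after $i$ steps. So $A$ occurs in $C$ under
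  exactly $i$ quantifiers. Since $C$ uses no role name but $r$, this
  gives $C\sqsubseteq\exists r^i.A$. As $i\in S$ was arbitrary,
  $q\sqsubseteq\exists r.C\sqsubseteq p_S$.
\end{proof}

These databases are essentially the ones that~\cite{source} uses for
Point~1, where they are tested only against path-shaped queries.
Pairing them with the branching queries $p_U$ is what makes (b) true
for all ELQs.

\section{Conclusion and Future Work}

We have obtained the three lower bounds of~\cite{source} from one
family of examples and one elementary lemma. They hold for tree-shaped
examples of depth at most two over a growing signature, and for
tree-shaped examples of growing depth over two symbols. One of the two
parameters has to grow. If both are fixed, then ELQs classify the
examples in only finitely many ways, and the union bound behind
Theorem~\ref{thm:bf} applies to every fitting algorithm. We leave open
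how far the same examples shorten the proofs for conjunctive
queries~\cite{cq} and for fragments of $\mathcal{ALC}$~\cite{alc}.

\appendix

\section{Details on the Signature in Theorem~\ref{thm:bf}}

The sample size in Theorem~\ref{thm:bf}, both ours and that
of~\cite{source}, is insufficient if the output may use symbols of the
ontology that are not counted in $\Sigma$. Take the signature, target,
and distribution from Point~3 with $d=1$. Let $\Omc$ consist of the
concept inclusions $h_Y\sqsubseteq B_Y$ for all $Y\subseteq\Fmc$,
where the $B_Y$ are fresh concept names. Under the usual certain
answer semantics, $\Omc$ does not affect queries over $\Sigma$, and
$B_Y$ accepts the same examples as $h_Y$. With probability at least
$1/2$, the concept name $B_X$ thus fits a sample of size
$\lfloor2^{n/2}\rfloor$. Bounded fitting then returns a query of size
one, that is, $\top$ or a concept name. No such query separates any
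$e_S$ from $e_S^+$, so the error is $1/2$, although $|\Sigma|=2n+1$
and the target has constant size.

\end{document}
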